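# Exponential Convergence from Mini-Batch Means: The Optimal Time Constant Is $N^{2b-o(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most stochastic optimizers receive the average over a random mini-batch, and see neither its individual terms nor their indices. This paper studies how fast any such method can minimize a smooth strongly convex sum of $N$ losses with a constant batch size $b$, under plain or stratified sampling. Let $K$ be the number of possible batches. After $T$ batches the best expected error eventually decays like $e^{-T/\tau}$. We prove that $\tau=K^{2-o(1)}$ whenever $b\le(\log N)^{1/3}$ and the condition number is fixed. In particular, $\tau=N^{2b-o(1)}$ for every fixed $b$, whereas the known barrier, for $b=1$, is $N^2$. For all $b\le N/2$, $\tau$ lies between the orders $K^{2/5}$ and $K^2$. For $T$ up to these lower bounds, no method improves on the $1/(bT)$ error of SGD by more than an absolute constant. The lower bounds hold in dimension one, even with unlimited memory and access to the whole batch loss. The main tool is a multiscale rounding lemma that lets integer multiplicities imitate the displacement of a tiny fraction of one example.

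## 1 Introduction

The problem studied here is

$$\min_x\ J(x)=\frac1N\sum_{i=1}^N J_i(x),\tag{1}$$

where $J_i$ is the loss of the $i$-th training example. The examples fall into $C$ classes of sizes $N_1,\dots,N_C$. A batch $I$ contains $b_j$ examples drawn uniformly without replacement from class $j$, independently across classes. The allocation is proportional: $b_j/N_j=b/N\le 1/2$, where $b=\sum_j b_j$. Successive batches are independent. The batch loss and its gradient are

$$J_I(x)=\frac1b\sum_{i\in I}J_i(x),\qquad \bar G_{st}(x)=\nabla J_I(x).\tag{2}$$

The case $C=1$ is ordinary mini-batch sampling.

Chen, Zhang, Zhang and Li [1] ask whether remembering past gradients can replace a growing sample size. They propose a stratified method, MSTGD, and claim an exponential rate at constant batch size, independent of $N$ and $b$. Their proof contains an error (Section 5.1), but the question remains. Given a stream of batch averages, and complete freedom to store and combine them, what is the best attainable rate?

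The answer is governed by the number of possible batches,

$$K=\prod_{j=1}^C\binom{N_j}{b_j},\qquad (N/b)^b\le K\le N^b .$$

There are three main results. Time constants are stated here for a fixed condition number.

- **The sharp exponent.** For $b\le(\log N)^{1/3}$, the optimal time constant of exponential convergence is $K^{2-o(1)}$. Each additional example in the batch multiplies it by about $N^2$.
- **All batch sizes.** The time constant is always at least of order $K^{2/5}$, so it is exponential in $b$. With one example per class it is at least $K-1$, and this order is attained when the classes have size two.
- **Optimality of SGD on finite sums.** Apart from an initial transient, SGD is minimax optimal up to an absolute constant for $T$ up to order $K^{2/5}$. For $b\le(\log N)^{1/3}$ this extends to $T\le K^{2-o(1)}$.

### 1.1 Related works

SAG [4], SVRG [5] and SAGA [6] converge exponentially by using the identities of the examples. The complexity in that setting is at most linear in $N$ [7]. For an infinite population, error of order $1/T$ is unavoidable [8, 9].

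The closest work concerns single examples with hidden indices, which is our case $b=1$. Arjevani [2] proves that order $N^2$ draws are needed to reach error of order $N^{-2}$. Arjevani, Daniely, Jegelka and Lin [3] recover the exact gradient from $\tilde O(N^2)$ draws by rounding empirical frequencies, and so obtain exponential convergence. Our upper bound applies their estimator to the $K$ batch losses.

The new content of this paper is the lower bounds. They do not follow from [2], because the $K$ batch losses cannot be chosen freely: they are generated by only $N$ functions. Indeed, the two-valued instance of [2] is solved with $O(N^2)$ batches for every $b$. To our knowledge, no lower bound beyond order $N^2$ has been published for mini-batch averages at a fixed condition number.

### 1.2 Notation and basic definitions

- Logarithms are natural. The symbols $c,c_1,N_0$ and the constants in $O(\cdot)$ are positive and absolute. The value of $c\le1$ may change between statements.
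- A *population* is a vector $a\in\mathbb R^N$. Its mean is $\bar a$, and its mean over class $j$ is $\bar a_j$. Its within-class variance is $\operatorname{var}(a)=\frac1N\sum_j\sum_{i\in\text{class }j}(a_i-\bar a_j)^2$.
- $P_a$ is the law of the batch sum $S_I=\sum_{i\in I}a_i$.
- $H^2(P,P')=\sum_s\big(\sqrt{P(s)}-\sqrt{P'(s)}\big)^2$ is the squared Hellinger distance.
- A finitely supported real sequence $u[s]$, $s\in\mathbb Z$, is identified with the Laurent polynomial $u(z)=\sum_s u[s]z^s$. The norm $\|u\|_1=\sum_s|u[s]|$ is submultiplicative and is unchanged by $z\mapsto z^m$.

## 2 Properties of the statistic $\bar G_{st}$

### 2.1 Exact recovery of the mean

At a fixed $x$, the statistic $\bar G_{st}(x)$ has mean $\nabla J(x)$, and all its probabilities are multiples of $1/K$.

**Lemma 1.** *Let $0<q<1$.*

1. *Draw $\lceil 13K^2\log(2/q)\rceil$ copies of $\bar G_{st}(x)$, and round the frequency of each observed value to the nearest multiple of $1/K$. With probability at least $1-q$, the sum of the values weighted by the rounded frequencies equals $\nabla J(x)$.*
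2. *If $b=N/2$, draw $\lceil K\log(2/q)\rceil$ copies. With probability at least $1-q$, the midpoint of the lexicographically smallest and largest values equals $\nabla J(x)$.*

Part 1 is the estimator of [3]. It seems wasteful, since it learns up to $K$ probabilities that are determined by $N$ vectors. The rest of this section shows that this cost is largely unavoidable.

### 2.2 Indistinguishable populations for every batch size

For a horizon $V\ge1$, we look for two populations satisfying

$$\bar a\ne\bar a',\qquad (\bar a-\bar a')^2\ge \frac{c}{bV}\max\{\operatorname{var}(a),\operatorname{var}(a')\},\qquad H^2(P_a,P_{a'})\le\frac1V.\tag{3}$$

Their means differ by a constant fraction of the standard error of $bV$ samples, yet order $V$ batches are needed to tell them apart.

**Theorem 1.** *For every $1\le V\le cK^{2/5}$, there are populations satisfying (3).*

The proof chooses $a$ at random and lets $a'$ be a translate of it. The following inequality converts a second-moment calculation into a Hellinger bound. Write $\Delta^2P(s)=P(s+1)-2P(s)+P(s-1)$.

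**Lemma 2.** *Every finitely supported $P:\mathbb Z\to[0,\infty)$ satisfies*

$$\sum_s\big(\sqrt{P(s+1)}-\sqrt{P(s)}\big)^4\le144\sum_s\big(\Delta^2P(s)\big)^2 .$$

### 2.3 Indistinguishable populations with the sharp exponent

**Theorem 2.** *Let $N\ge N_0$ and $b\le(\log N)^{1/3}$. There are populations satisfying (3) for every*

$$1\le V\le K^2\exp\big(-c_1b\,(b\log N)^{2/3}\big).\tag{4}$$

*The right side is $K^{2-o(1)}$ as $N\to\infty$, uniformly in this range of $b$.*

To make $H^2$ nearly as small as $K^{-2}$, we want the two laws to differ by only a few multiples of $1/K$, and only at very likely values. We therefore use just $N^{o(1)}$ distinct values. We would like to change the mean by moving a tiny fraction $\alpha$ of an example from $0$ to a distant point $U$. The next lemma does this with integer multiplicities. The error consists of high-order differences at a few scales, which the other members of the batch will smooth away.

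**Lemma 3 (multiscale rounding).** *Let $r,\ell\ge2$ and $k\ge1$ be integers, and put $U=\ell^k$ and $z_h=z^{\ell^h}$. For every real $\alpha$ there is a polynomial $\psi_\alpha$ such that $\alpha(z^U-1)+\psi_\alpha$ has integer coefficients and*

$$\psi_\alpha=\sum_{h=0}^{k-1}(1-z_h)^rf_h(z_h)+q(z^U),\qquad \|f_h\|_1\le r\ell,\qquad \|q\|_1\le 4^r/U.\tag{5}$$

*Moreover $\psi_\alpha(1)=0$, $|\psi_\alpha'(1)|\le1$, and $\psi_\alpha$ is supported on*

$$X=\{i\ell^h:\ 0\le i<r\ell,\ 0\le h<k\}.$$

The set $X$ has at most $kr\ell$ points, although it spans a distance of at least $\ell^k$.

## 3 An algorithm based on $\bar G_{st}$

Lemma 1 supplies exact gradients most of the time. A single failure can, however, undo all earlier progress. An adaptive radius limits the damage, so that the expected error decays exponentially while the cost of a stage stays fixed. This safeguard follows the idea of trust-region methods with probabilistic models [10]. The parameters $R$ and $\kappa$ are defined in Section 4.1.

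**Algorithm 1 (rounded stratified gradient descent).**

1. Set $x=0$, $\rho=R$, $m=\lceil16\sqrt\kappa\rceil$ and $q=1/(3200m)$.
2. Repeat the following stage while the budget permits.
   - From $x$, run $m$ steps of Nesterov's method for smooth convex functions. Estimate each gradient by Lemma 1, using part 2 if $b=N/2$. Call the result $\hat x$.
   - If $\|\hat x-x\|\le\rho$, set $x\leftarrow\hat x$ and $\rho\leftarrow\rho/2$. Otherwise set $\rho\leftarrow2\rho$.
3. Return $x$.

The algorithm evaluates one averaged gradient per batch.

## 4 Optimal convergence rate of mini-batch methods

### 4.1 Background and assumptions

Fix any dimension and parameters $L\ge\mu>0$, $\sigma>0$ and $R\ge\sigma/\mu$. Put $\kappa=L/\mu$.

- $A_1$) Each $J_i$ is convex and has an $L$-Lipschitz gradient.
- $A_2$) $J$ is $\mu$-strongly convex, and its minimizer satisfies $\|x_*\|\le R$.
- $A_3$) At every $x$, the mean squared distance from $\nabla J_i(x)$ to the mean gradient of its class is at most $\sigma^2$.

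A *mini-batch method* is any randomized rule that maps the functions $J_{I_1},\dots,J_{I_T}$ to a point $x_T$. It knows the parameters and the sampling design, but not the sets $I_t$. It may evaluate and differentiate any past batch loss as often as it likes. Define

$$\mathcal E(T)=\inf_{\text{methods}}\ \sup_{A_1,A_2,A_3}\ \mathbb E\,[J(x_T)-J(x_*)],\qquad \tau=\limsup_{T\to\infty}\frac{T}{\log(1/\mathcal E(T))}.$$

Thus $\tau$ is the asymptotic number of batches needed to reduce the error by a factor $e$. All bounds below also hold for the lower limit.

### 4.2 A general lower bound

**Theorem 3.** *Let $V$ be any horizon allowed by Theorem 1 or Theorem 2. Then, for every $T\ge1$,*

$$\mathcal E(T)\ge \frac{c\,\sigma^2}{\mu bV}\,e^{-2T/V}.$$

*In particular, $\mathcal E(T)\ge c\sigma^2/(\mu bT)$ whenever $T$ itself is such a horizon.*

Under $A_3$ the variance of $\bar G_{st}$ is at most $\sigma^2/b$. SGD with suitable step sizes and averaging therefore has error

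$$O\big(LR^2e^{-T/(4\kappa)}+\sigma^2/(\mu bT)\big)$$

by [11]. Once the second term dominates, $\mathcal E(T)=\Theta(\sigma^2/(\mu bT))$ throughout the ranges of Theorems 1 and 2.

### 4.3 The time constant

**Theorem 4.** *Algorithm 1 satisfies*

$$\mathbb E\,[J(x_T)-J(x_*)]\le 6LR^2\,2^{-T/T_1},\qquad T_1=O\big(K^2\sqrt\kappa\log(2\kappa)\big).$$

*If $b=N/2$, then $K^2$ can be replaced by $K$.*

Combining the two directions gives the main result.

**Theorem 5 (optimal time constant).** *Under $A_1$–$A_3$:*

1. *For every design, $cK^{2/5}\le\tau\le O\big(K^2\sqrt\kappa\log(2\kappa)\big)$.*
2. *If $\kappa$ is fixed, $N\to\infty$ and $b\le(\log N)^{1/3}$, then $\tau=K^{2-o(1)}$. In particular, for every fixed $b$,*
$$\tau=N^{2b-o(1)}.$$
3. *If each batch contains one example per class, then $\tau\ge K-1$. If in addition every class has size two, then $\tau=\Theta(K)$ for fixed $\kappa$.*

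For example, with ten classes of 6000 examples and one draw per class, the worst-case time constant exceeds $6\times10^{37}$.

Part 3 shows that the exponent $2$ cannot hold for all batch sizes. We do not determine the exact exponent for general large $b$, and we have not optimized the dependence on $\kappa$.

## 5 Comparison with related works

### 5.1 Methods that use historical gradients

SGD, momentum and Adam are mini-batch methods in the sense of Section 4.1. So are methods that evaluate a batch at several points, and growing-sample methods [12] when their large samples are formed by pooling independent batches. Theorem 3 applies to all of them.

The proof of Theorem 2 in [1] replaces $\sum_{i=1}^kp^{2(k-i)}$ by $p^{2(k-1)}/(1-p^2)$. The sum is at least $1$, so the geometric decay of the variance does not follow. When the coefficients of MSTGD are preset and common to all classes, its recursion uses only stratified means, and Theorem 5 applies. With class-dependent coefficients it inspects individual gradients, and the relevant obstruction is the one in [2].

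### 5.2 Other sampling strategies

Independence between batches is essential. If the data are reshuffled and $b$ divides $N$, then $N/b$ consecutive batches of one epoch, evaluated at one point, give the exact gradient.

Averaging is essential as well. If the individual gradients are displayed, even without indices, $\tilde O(N^2)$ batches give the exact gradient [3]. Our lower bounds do not cover the intermediate oracle that reports the batch variance along with the batch mean.

### 5.3 Related techniques

Recovering a multiset from all its $b$-element sums is a classical problem [13]. Here only the mean is sought, but the sums are sampled.

Theorem 1 uses the second-moment argument by which random subset sums act as hash functions [14]. Lemma 2 is a discrete analogue of an inequality of Lions and Villani [15].

Rounding with an error that is an $r$-th difference is the principle of sigma-delta quantization [16]. Lemma 3 chains it across $k$ scales. Polynomials with bounded coefficients that are very small near $z=1$ also underlie lower bounds for trace reconstruction [17]. The additional difficulty here is to keep the means different while using few distinct values.

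## 6 Appendix

### 6.1 Proof of Lemma 1

Order the possible values of $\bar G_{st}(x)$ lexicographically. By the Dvoretzky–Kiefer–Wolfowitz inequality [18], the empirical distribution function of $t$ draws is uniformly within $1/(5K)$ of the true one, except with probability $2e^{-2t/(25K^2)}\le q$. Each frequency is then within $2/(5K)$ of its probability, so rounding recovers the law exactly.

If $b=N/2$, the complement of a batch is a batch, so the law is symmetric about $\nabla J(x)$. This reflection exchanges the smallest and largest values. Each of them is missed with probability at most $e^{-t/K}\le q/2$. ∎

### 6.2 Proof of Lemma 2

Let $f_s=\sqrt{P(s)}$. At each $s$ write $x=f_s-f_{s-1}$, $y=f_{s+1}-f_s$ and $m=\max(|x|,|y|)$. Then

$$\Delta^2P=x^2+y^2+2f_s(y-x).$$

Summation by parts gives $\sum2f_s(y^3-x^3)=-\sum(x^4+y^4)$. Hence

$$\sum\Delta^2P\cdot(x^2+xy+y^2)=\sum xy(x+y)^2.\tag{6}$$

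We claim that at each $s$, either $|\Delta^2P|\ge m^2/3$ or $xy(x+y)^2\ge m^4/3$.

The two first differences of $P$ have the signs of $x$ and $y$, and their absolute values are at least $x^2$ and $y^2$. So $|\Delta^2P|\ge m^2$ if $xy\le0$. Otherwise, by reflection, assume $x,y>0$. Note that $f_s\ge x$.

- If $y\ge x$, then $\Delta^2P\ge m^2$.
- If $y\le x/4$, then $-\Delta^2P\ge\frac32x^2-\frac{17}{16}x^2\ge m^2/3$.
- If $x/4<y<x$, then $xy(x+y)^2\ge\frac{25}{64}m^4$.

This proves the claim. Since $xy(x+y)^2\ge-m^4$ always holds, we obtain

$$m^4/3\le xy(x+y)^2+12(\Delta^2P)^2.$$

Put $A^2=\sum m^4$ and $B^2=\sum(\Delta^2P)^2$. Summing, and using (6) with Cauchy–Schwarz, gives $A^2\le9AB+36B^2$. Thus $A\le12B$. ∎

### 6.3 Proof of Theorem 1

Let $1\le\nu\le K^{2/5}$. Choose the $a_i$ independently from the Poisson law with mean $\nu/b$, and set $a_i'=a_i+1/b$. Then $P_{a'}$ is $P_a$ shifted by one. With $g(s)=\sqrt{P_a(s+1)}-\sqrt{P_a(s)}$, we have $H^2(P_a,P_{a'})=\sum g(s)^2$.

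For $t=\pm\nu^{-1/2}$, let $P_t(s)=e^{t(s-\nu)}P_a(s)$. Then

$$e^{t(s-\nu)/2}g(s)=\sqrt{P_t(s+1)}-\sqrt{P_t(s)}+(e^{-t/2}-1)\sqrt{P_t(s+1)}.$$

Write $\widehat P_t(\theta)=\sum_sP_t(s)e^{\mathrm i\theta s}$. Lemma 2 and Parseval's identity give

$$\sum_se^{2t(s-\nu)}g(s)^4\le O(1)\int_{-\pi}^{\pi}(\theta^4+\nu^{-2})\,|\widehat P_t(\theta)|^2\,d\theta.\tag{7}$$

Let $I,I'$ be independent batches, and put $D=|I\setminus I'|$ and $\zeta=e^{t+\mathrm i\theta}$. The Poisson generating function yields

$$\mathbb E|\widehat P_t(\theta)|^2=e^{-2t\nu}\,\mathbb E\big[\zeta^{S_I}\bar\zeta^{S_{I'}}\big]=e^{\nu(e^{2t}-1-2t)}\,\mathbb E\,e^{-\nu D|\zeta-1|^2/b}.$$

The first factor on the right is at most $e^5$, and $|\zeta-1|^2\ge\theta^2/7$. Also $\Pr(D=0)=1/K$. Therefore the expectation of the right side of (7) is

$$O\Big(K^{-1}+\nu^{-5/2}\,\mathbb E\big[(b/D)^{5/2};\,D\ge1\big]\Big).$$

Given $I'$, the variable $D$ is a sum of independent hypergeometric variables, with $b$ draws in total and mean $b(1-b/N)\ge b/2$. Hoeffding's inequality for sampling without replacement [19] gives $\Pr(D\le b/4)\le e^{-b/8}$. So the last expectation is at most $32+b^{5/2}e^{-b/8}=O(1)$. As $K^{-1}\le\nu^{-5/2}$, the whole bound is $O(\nu^{-5/2})$.

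Use both signs of $t$, then the Cauchy–Schwarz and Jensen inequalities:

$$\mathbb E\sum_s g(s)^2\le\Big(\sum_se^{-2|s-\nu|/\sqrt\nu}\Big)^{1/2}\Big(\mathbb E\sum_se^{2|s-\nu|/\sqrt\nu}g(s)^4\Big)^{1/2}\le\frac{c_2}{\nu},$$

where $c_2\ge1$ is absolute. Also $\mathbb E\operatorname{var}(a)\le\nu/b$. By Markov's inequality, some realization has both $H^2\le3c_2/\nu$ and $\operatorname{var}(a)=\operatorname{var}(a')\le3\nu/b$.

Take $\nu=3c_2V$, which is allowed when $V\le K^{2/5}/(3c_2)$. Since $\bar a'-\bar a=1/b$, condition (3) follows. ∎

### 6.4 Proof of Lemma 3

Start from the integer polynomial

$$p_0(z)=\sum_{m=1}^{r-1}\Big\lfloor\alpha\binom Um\Big\rfloor(z-1)^m.$$

There are $\beta_m\in[0,1)$ such that

$$p_0(z)-\alpha(z^U-1)\equiv-\sum_{m=1}^{r-1}\beta_m(z-1)^m\pmod{(z-1)^r}.\tag{8}$$

The substitution $y\mapsto y^\ell$ is invertible on $\mathbb R[y]/(y-1)^r$, because in the basis $(y-1)^m$ it is triangular with diagonal entries $\ell^m$. We can therefore define successively real polynomials $p_{h+1}$ of degree less than $r$, and polynomials $g_h$, by

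$$p_h(y)-p_{h+1}(y^\ell)=(1-y)^rg_h(y),\qquad 0\le h<k.$$

Here $\deg g_h\le(r-1)\ell-r$. Split $g_h=\lfloor g_h\rfloor+f_h$ coefficientwise into integer and fractional parts, so that $\|f_h\|_1\le r\ell$. Telescoping gives

$$p_0(z)-\sum_h(1-z_h)^r\lfloor g_h\rfloor(z_h)=\sum_h(1-z_h)^rf_h(z_h)+p_k(z^U).$$

The left side has integer coefficients. Set $q(y)=p_k(y)-\alpha(y-1)$ and define $\psi_\alpha$ by (5). The right side is then $\alpha(z^U-1)+\psi_\alpha$. The degree bounds show that $\psi_\alpha$ is supported on $X$.

Modulo $(z-1)^r$, both $\psi_\alpha$ and $q(z^U)$ equal the right side of (8). This gives $\psi_\alpha(1)=0$ and $|\psi_\alpha'(1)|\le1$. It also shows that $q$ is the Taylor polynomial of degree $r-1$ at $y=1$ of

$$\varphi(y)=-\sum_{m=1}^{r-1}\beta_m(y^{1/U}-1)^m.$$

On the complex disc $|y-1|\le1/2$ we have $|y^{1/U}-1|\le2^{1/U}-1\le1/U$, and hence $|\varphi|\le2/U$. By Cauchy's estimate, the coefficient of $(y-1)^m$ is at most $2^{m+1}/U$ in absolute value. Since $\|(y-1)^m\|_1=2^m$, we get $\|q\|_1\le\frac2U\sum_{m<r}4^m\le4^r/U$. ∎

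### 6.5 Proof of Theorem 2

Throughout, $N$ exceeds a sufficiently large absolute constant.

**Step 1: parameters and smoothing.** Put

$$k=\lceil(b\log N)^{1/3}\rceil,\quad r=k^2,\quad w=2^{10k},\quad \ell=w^k,\quad U=\ell^k,\quad Q=b!,\quad W=QU.$$

The hypothesis on $b$ gives $b\le k^{3/4}$ and $k^2=O((\log N)^{8/9})$. Consequently

$$2bQ\le2^k,\qquad e^{O(k^2)}=N^{o(1)},\qquad U\ge N^{6b}.$$

Let $z_h$ and $X$ be as in Lemma 3. Define the probability distribution

$$\gamma=\prod_{h<k}\Big(\frac{1+z_h+\dots+z_h^{w-1}}{w}\Big)^r,$$

with support $\Gamma$ and a most likely value $s_*$. For integers $t\ge1$ put

$$B_t=\Big\{\sum_{h<k}i_h\ell^h:\ i_h\in\mathbb Z,\ |i_h|\le trw\Big\},\qquad Y_t=\{Qs:s\in X\}+B_t.$$

Both $\Gamma$ and $\Gamma-\Gamma$ lie in $B_1$, and $Y_t+B_{t'}=Y_{t+t'}$. For $t\le2b+2$,

$$|Y_t|\le e^{O(k^2)},\qquad B_t\subset[-W/b,\,W/b],\qquad Y_t\subset[-2rW,\,2rW].$$

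Let $1\le m,m'\le b$. Since $m'$ divides $Q$,

$$(1-y^{Qm})\cdot\frac{1+y^{m'}+\dots+y^{m'(w-1)}}w=\frac{(1+y^{m'}+\dots+y^{Qm-m'})(1-y^{m'w})}{w}.$$

This polynomial has norm at most $2bQ/w\le2^{-9k}$. Applying the identity $r$ times at each scale in (5) gives, for every real $\alpha$,

$$\|\psi_\alpha(z^{Qm})\,\gamma(z^{m'})\|_1\le kr\ell\,2^{-9k^3}+4^r/U\le2^{-9k^3+O(k^2)}.\tag{9}$$

**Step 2: the two populations.** We describe class $j$ by a Laurent polynomial $A_j$, where $A_j[s]$ counts its examples of value $s$. Put $\varepsilon=r^{-2}$ and

$$u_1=N_1\Big[(1-\varepsilon)\frac{1+z^W}{2}+\frac{\varepsilon}{|Y_{2b+1}|}\sum_{s\in Y_{2b+1}}z^s\Big],\qquad u_j=N_j\quad(j\ge2).$$

Round each coefficient of $\gamma u_j$ up or down so that the total remains $N_j$. This defines the population $a$:

$$A_j=\gamma u_j+v_j,\qquad \|v_j\|_1\le e^{O(k^2)}.$$

The remainder $v_1$ is supported on $Y_{2b+2}$, and the other $v_j$ on $\Gamma$.

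For $s\in Y_{2b}$ we have $s-\Gamma\subset Y_{2b+1}$, so $(\gamma u_1)[s]\ge\varepsilon N_1/|Y_{2b+1}|$. Also $\gamma[s_*]\ge1/|\Gamma|$ and $N_j\ge N/b$. Hence there is $n_0=Ne^{-O(k^2)}\ge\sqrt N$ such that

$$A_1[s]\ge n_0\quad(s\in Y_{2b}),\qquad A_j[s_*]\ge n_0\quad(j\ge2).\tag{10}$$

Let $1\le V\le K^2$ and $\delta=1/(16\sqrt{b_1V})$. Define

$$d=\tfrac12\delta N_1(1-\varepsilon)\,\gamma\cdot(z^W-1),\qquad \psi=\sum_{s\in\Gamma}z^s\,\psi_{\alpha_s}(z^Q),$$

where $\alpha_s=\frac12\delta N_1(1-\varepsilon)\gamma[s]$. By Lemma 3, $d+\psi$ has integer coefficients. Both $d$ and $\psi$ are supported on $Y_1$ and have total mass zero. Moreover, using (9) for the last inequality,

$$|d[s]|\le2\delta A_1[s],\qquad \|\psi\|_1\le e^{O(k^2)},\qquad \|\psi(z^m)\gamma(z^{m'})\|_1\le N^{-6b}\quad(1\le m,m'\le b).\tag{11}$$

By (10) and (11), $A_1'=A_1+d+\psi$ has nonnegative integer coefficients with total $N_1$. Replacing $A_1$ by $A_1'$, and keeping the other classes, defines $a'$.

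**Step 3: means and variances.** We have $d'(1)=\frac12\delta N_1(1-\varepsilon)W$ and $|\psi'(1)|\le Q|\Gamma|$. The second quantity is negligible compared with the first, because $U\ge N^{6b}$ and $V\le N^{2b}$. Thus

$$\bar a'-\bar a=\frac{d'(1)+\psi'(1)}{N}\ge\frac{\delta b_1W}{4b}.$$

Each of the distributions $\gamma u_1/N_1$ and $(\gamma u_1+d)/N_1$ is a mixture with weight $1-\varepsilon$ on $[0,2W]$ and weight $\varepsilon$ on $[-2rW,2rW]$. Its second moment is therefore at most $8W^2$. The corrections $v_1/N_1$ and $\psi/N_1$ add $o(W^2)$. The values in the other classes lie in $[0,W/b]$.

It follows that both within-class variances are at most $10b_1W^2/b$. Since $\delta^2b_1=1/(256V)$, the first two conditions in (3) hold.

**Step 4: the generating function of a batch.** For a real Laurent polynomial $A$, let $\Phi_n[A]$ be the coefficient of $t^n$ in the formal series

$$\prod_s(1+tz^s)^{A[s]}=\exp\Big(\sum_{m\ge1}\frac{(-1)^{m-1}}{m}\,t^mA(z^m)\Big).\tag{12}$$

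The left side shows that

$$P_a=\frac1K\prod_j\Phi_{b_j}[A_j].$$

The right side shows that $\Phi_n[A]$ is a linear combination of products $\prod_iA(z^{m_i})$ with $\sum_i m_i=n$. The absolute values of the coefficients in this combination sum to one, because $\exp(\sum_m t^m/m)=1/(1-t)$.

Let $\tilde P$ be given by the formula for $P_a$ with $A_1+d$ in place of $A_1$. We compare $P_a$ with $\tilde P$, and then $\tilde P$ with $P_{a'}$.

**Step 5: the effect of $d$.** Draw the class-1 part of a batch from $a$, one example at a time. When a draw has value $s$ and $t$ earlier draws had that value, put $\xi=d[s]/(A_1[s]-t)$.

By (10) and (11), $|\xi|\le4\delta$. Given the first $i$ draws, the next $\xi$ has mean $\sum_sd[s]/(N_1-i)=0$. The product $\Lambda=\prod(1+\xi)$ over the $b_1$ draws therefore satisfies

$$\mathbb E(\Lambda-1)^2\le(1+16\delta^2)^{b_1}-1\le\frac1{8V}.$$

If each value $s$ is drawn $n_s$ times, then

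$$\Lambda=\prod_s\binom{A_1[s]+d[s]}{n_s}\Big/\binom{A_1[s]}{n_s}.$$

A count vector that is impossible for $A_1$ also has weight zero for $A_1+d$, since $d[s]=0$ wherever $A_1[s]<b$. The left side of (12) now gives $\tilde P(s)=\mathbb E[\Lambda;\,S_I=s]$. By Jensen's inequality,

$$\sum_{s:\,P_a(s)>0}\frac{(\tilde P(s)-P_a(s))^2}{P_a(s)}\le\frac1{8V}.\tag{13}$$

Also, $\tilde P$ vanishes wherever $P_a$ does.

**Step 6: the effect of $\psi$.** Expand $K(P_{a'}-\tilde P)$ by the right side of (12). Then split each factor into at most three parts:

- a *smooth part*, namely $\gamma u_1+d$ or $\gamma u_j$, which is $\gamma$ times a polynomial of norm at most $N$;
- the remainder $v_j$;
- the correction $\psi$, present only in $A_1'$.

Each original product gives at most $3^b$ terms. The terms without $\psi$ cancel in the difference. By (11), a term containing both $\psi$ and a smooth part has norm at most $N^{-6b}N^b$. Every other term contains $\psi$ and no smooth part, so its norm is at most $e^{O(bk^2)}$. Hence

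$$P_{a'}-\tilde P=Z_1+Z_2,\qquad \|Z_1\|_1\le e^{O(bk^2)}/K,\qquad \|Z_2\|_1\le K^{-2},\tag{14}$$

where $Z_1$ collects the terms with no smooth part.

We now show that $Z_1$ is supported on likely values. Any $s$ in its support is a sum of one element of $Y_1$, of $b_1-1$ elements of $Y_{2b+2}$, and of $b-b_1$ elements of $\Gamma$. Here a factor evaluated at $z^m$ contributes the same element $m$ times.

Write each element of $Y_{2b+2}$ as an element of $Y_{2b}$ plus an offset in $B_2$. Write each element of $\Gamma$ as $s_*$ plus an offset in $B_1$. Transfer all $b-1$ offsets to the element of $Y_1$, which then still lies in $Y_{2b}$.

Thus $s$ is a sum of $b_1$ elements of $Y_{2b}$ and $b-b_1$ copies of $s_*$. By (10), at least $(n_0/b)^b$ batches have this sum. Therefore

$$P_a(s)\ge\Big(\frac{n_0}{bN}\Big)^b\ge e^{-O(bk^2)}\qquad\text{on the support of }Z_1.\tag{15}$$

**Step 7: conclusion.** If $p,p'\ge0$ and $p'=p+x+y$, with $x=0$ when $p=0$, then

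$$(\sqrt{p'}-\sqrt p)^2\le 2x^2/p+2|y|,$$

where $0/0=0$. To see this, compare both square roots with $\sqrt{\max(p+x,0)}$.

Apply this pointwise with $x=\tilde P-P_a+Z_1$ and $y=Z_2$. By (13)–(15),

$$H^2(P_a,P_{a'})\le\frac1{2V}+\frac{e^{O(bk^2)}}{K^2}.$$

For a large enough $c_1$, this is at most $1/V$ throughout the range (4). Finally, $bk^2=o(\log K)$, since $\log K\ge b\log(N/b)$. ∎

### 6.6 Proof of Theorem 3

Take any two populations with $g=|\bar a-\bar a'|>0$, and let $v^2$ be the larger of their within-class variances. Translate both by the same amount so that $\bar a=0$. Choose $\lambda>0$ with $\lambda v\le\sigma$ and $\lambda g\le\mu R$. Consider the two problems

$$J_i(x)=\frac\mu2x^2-\lambda a_ix\qquad\text{and}\qquad J_i(x)=\frac\mu2x^2-\lambda a_i'x.$$

In higher dimensions, add $\frac\mu2$ times the squares of the other coordinates. Both problems satisfy $A_1$–$A_3$, and in both the entire batch loss is the same function of the batch sum.

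The minimizers are $\lambda g/\mu$ apart, so at any point the two errors add up to at least $\lambda^2g^2/(4\mu)$. Hence

$$\mathcal E(T)\ge\frac{\lambda^2g^2}{8\mu}\sum\min\big(P_a^{\otimes T},P_{a'}^{\otimes T}\big).\tag{16}$$

By Le Cam's inequality [20], the sum is at least $\frac12(1-H^2(P_a,P_{a'})/2)^{2T}$. Under (3) this is at least $\frac12e^{-2T/V}$. Condition (3) and $R\ge\sigma/\mu$ also allow the choice $\lambda^2g^2=c\sigma^2/(bV)$. This proves the first claim, and taking $V=T$ gives the second. ∎

### 6.7 Proof of Theorem 4

Let $y=\|x-x_*\|$ at the start of a stage. With conditional probability at least $1-1/3200$, all $m$ gradients are exact. In that case the standard accelerated bound $J(\hat x)-J(x_*)\le2Ly^2/m^2$ [21] and strong convexity give $\|\hat x-x_*\|\le y/8$.

Put $\Psi=\max(\rho,\,6y^2/\rho)$, and let $\Psi'$ be its value after the stage.

- If the gradients are exact and the step is accepted, then $\Psi'\le\Psi/2$.
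- If the gradients are exact and the step is rejected, then $y>8\rho/9$. So $6y^2/\rho>4\rho$, and again $\Psi'\le\Psi/2$.
- In every case the new distance is at most $y+\rho$, and the new radius is $\rho/2$ or $2\rho$. So $\Psi'\le28\Psi$.

Therefore

$$\mathbb E[\Psi'^2\mid\text{past}]\le\Big(\frac14+\frac{784}{3200}\Big)\Psi^2\le\frac12\Psi^2.$$

Initially $\Psi\le6R$, and always $\Psi^2\ge6y^2$. After $s$ stages the expected error is thus at most $3LR^22^{-s}$. By Lemma 1, a stage uses $T_1$ batches with $T_1$ as stated. Take $s=\lfloor T/T_1\rfloor$. ∎

### 6.8 Proof of Theorem 5

All upper bounds follow from Theorem 4.

Theorem 3 gives $\tau\ge V/2$ for every allowed horizon $V$. With Theorem 2 this proves part 2. With Theorem 1 it proves part 1, unless $K$ is bounded by an absolute constant. In that case, apply (16) to $a=0$ and $a'=(1,0,\dots,0)$. The sum in (16) is at least $2^{-T}$, so $\tau\ge1$.

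For part 3, all classes have the same size $n$, and $K=n^C$. Give class $j$ the values

$$0,\ n^{j-1},\ 2n^{j-1},\ \dots,\ (n-1)n^{j-1},$$

and let $a_i'=a_i+1/b$. The two batch sums are uniform on $\{0,\dots,K-1\}$ and on $\{1,\dots,K\}$. The sum in (16) equals $(1-1/K)^T\ge e^{-T/(K-1)}$, so $\tau\ge K-1$. When $n=2$ we have $b=N/2$, and Theorem 4 gives the matching order. ∎
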